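# Non-Acyclic GFlowNets as Entropy-Regularized RL: A Short Proof by Path Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) sample from an unnormalized distribution by walking through a directed graph. Morozov et al. (2025) proved that, even when the graph has cycles, the forward policy determined by a fixed backward policy solves an undiscounted entropy-regularized control problem whose optimal values are the log flows. We give a short proof of this theorem from the definitions. A concatenation argument shows that the paths of the graph have finite total weight. The inequality $\log x\le x-1$ then yields optimality and uniqueness together. The proof uses no Bellman optimality theory, convex programming or policy improvement, and competing policies are not required to terminate.

## 1. Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021; 2023) produce a random object as the last state of a walk in a directed graph. The walk follows a forward policy, which is trained so that each object appears with probability proportional to its reward. For acyclic graphs, Tiapkin et al. (2024) showed that fixing a backward policy turns this task into entropy-regularized reinforcement learning (RL); see also Deleu et al. (2024).

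Brunswic et al. (2024) extended GFlowNets to graphs with cycles. Morozov et al. (2025) developed the finite case with flows defined as expected visit counts, and their Theorem 3.13 carries the RL equivalence over to this setting. Their framework has since been applied to shortest paths (Morozov et al., 2026), optimal transport (Maksimov et al., 2026) and adaptive stopping of samplers (Korolev et al., 2026). The original proof of the equivalence, the only one we know of, rests on five auxiliary results. One of them solves a convex program over occupancy measures and then runs a policy improvement argument.

This paper gives a more direct proof:

1. We bound the total weight of all paths by a single inequality. This gives termination of the backward walk, finiteness of the flows and a formula for the forward policy.
2. We compare an arbitrary policy with the path weights at a finite horizon. This identifies the optimal policy and all optimal values, with no separate case for non-terminating policies.

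The complete proof occupies Appendices A.1–A.3 and invokes no result from the GFlowNet or RL literature.

## 2. Background

### 2.1. Non-Acyclic GFlowNets

We work in the setting of Morozov et al. (2025).

**Assumption 2.1.** The directed graph $\mathcal G=(\mathcal S,\mathcal E)$ is finite. It has a source $s_0$ without parents and a sink $s_f\ne s_0$ without children, and every state lies on a path from $s_0$ to $s_f$.

A *path* $p=(u_0\to\dots\to u_m)$ may repeat states and may have $m=0$. We write $|p|=m$, $\operatorname{end}(p)=u_m$ and $p:u_0\leadsto u_m$. Paths $s_0\leadsto s_f$ are called *trajectories* and form the set $\mathcal T$. Each parent $x$ of $s_f$ has a reward $\mathcal R(x)>0$, and $\mathcal Z=\sum_x\mathcal R(x)$.

Fix a *backward policy*: for each $s'\ne s_0$, a strictly positive distribution $P_B(\cdot\mid s')$ on the parents of $s'$. For a trajectory, put $\mathcal P(\tau)=\prod_tP_B(u_t\mid u_{t+1})$. We assume *reward matching*: the trajectories with last edge $x\to s_f$ have total $\mathcal P$-mass $\mathcal R(x)/\mathcal Z$. The *state and edge flows* are

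$$
\mathcal F(s)=\mathcal Z\sum_{\tau\in\mathcal T}\mathcal P(\tau)\,n_\tau(s),\qquad
\mathcal F(s\to s')=\mathcal Z\sum_{\tau\in\mathcal T}\mathcal P(\tau)\,n_\tau(s\to s'),
\tag{1}
$$

where $n_\tau$ counts occurrences in $\tau$.

A *forward policy* $\pi$ assigns to each $s\ne s_f$ a distribution on its children, possibly with zeros. Put $\pi(p)=\prod_t\pi(u_{t+1}\mid u_t)$. We say that $\pi$ *corresponds to* $P_B$ if $\pi(\tau)=\mathcal P(\tau)$ for all $\tau\in\mathcal T$. We will prove that the flows are finite and that exactly one such policy $P_F$ exists.

### 2.2. Entropy-Regularized RL

In the deterministic Markov decision process $\mathcal M_{\mathcal G}$, an action moves to a child of the current state. The rewards are

$$
r(s,s')=\log P_B(s\mid s')\quad(s'\ne s_f),\qquad r(x,s_f)=\log\mathcal R(x).
$$

There is no discounting, and the Shannon entropy $\mathcal H$ has coefficient $\lambda=1$. Run $\pi$ from $u_0=s$, and let $N\le\infty$ be the time at which it reaches $s_f$. Define

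$$
V_k^\pi(s)=\mathbb E\sum_{t<\min(k,N)}\Big[r(u_t,u_{t+1})+\mathcal H\big(\pi(\cdot\mid u_t)\big)\Big],
\qquad V^\pi(s)=\limsup_{k\to\infty}V_k^\pi(s).
\tag{2}
$$

If $\mathbb EN<\infty$, dominated convergence shows that $V^\pi(s)$ is the expectation of the complete sum, which is the value used by Morozov et al. (2025). Passing to the limit over finite horizons, as in shortest path problems (Bertsekas and Tsitsiklis, 1991), lets all other policies compete too.

Set $V^\star=\sup_\pi V^\pi$, so that $V^\star(s_f)=0$, and set $Q^\star(s,s')=r(s,s')+V^\star(s')$. A policy is *optimal* if it maximizes $V^\pi(s_0)$.

### 2.3. Earlier Proofs and Related Ideas

Tiapkin et al. (2024) prove the acyclic theorem by induction along a topological order (Theorem 1). They also write $V^\pi(s_0)$ as $\log\mathcal Z$ minus a Kullback–Leibler (KL) divergence between trajectory distributions (Proposition 1).

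Morozov et al. (2025) use the same KL identity at $s_0$. To obtain the values at other states, they establish the soft Bellman equations through concavity in the occupancy measure, a boundary argument for positivity, and policy improvement (Lemma A.1). The proof also draws on a transience estimate based on the strong Markov property (Lemma 3.4), flow identities (Proposition 3.6), a maximum principle (Proposition 3.7), and the construction of $P_F$ (Proposition 3.8). Our argument starts from the KL computation of these two papers, but applies it at every state and at a finite horizon.

Writing an exponentiated value as a sum over paths is classical, as is the resulting policy formula (4). Versions appear in route choice (Akamatsu, 1996; Fosgerau et al., 2013; Mai and Frejinger, 2022), linearly solvable control (Todorov, 2006) and randomized shortest paths (Saerens et al., 2009; Lebichot et al., 2018). To deduce the theorem from that theory, one would still have to prove convergence of the path sums and identify them with (1).

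We also borrow two textbook devices. The concatenation bound is the usual argument that transience is a class property (Norris, 1997, Section 1.5). Inequality (8) is the usual comparison of KL divergence with Hellinger distance (Tsybakov, 2009, Section 2.4). Our contribution is to combine these into a short and complete proof.

## 3. Path Sums in Non-Acyclic Environments

### 3.1. Path Weights

**Definition 3.1.** The *weight* of a path is $w(p)=\prod_t e^{r(u_t,u_{t+1})}$. We put

$$
W(u,v)=\sum_{p:\,u\leadsto v}w(p),\qquad h(s)=W(s,s_f).
$$

Thus $h>0$ and $h(s_f)=1$. Let $\Omega_k(s)$ be the finite set of paths from $s$ that have exactly $k$ edges or reach $s_f$ in fewer. These are the possible outcomes of a walk stopped at time $\min(k,N)$.

**Lemma 3.2.**

- (a) $W(u,v)<\infty$ for all states $u,v$.
- (b) $W(s_0,s)=1$ for $s\ne s_f$, and $h(s_0)=\mathcal Z$.
- (c) For every state $s$ and every $g:\mathcal S\to\mathbb R$,

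$$
\lim_{k\to\infty}\sum_{p\in\Omega_k(s)}w(p)\,g(\operatorname{end}(p))=h(s)\,g(s_f).
\tag{3}
$$

The proof is in Appendix A.1. This lemma contains all the work caused by cycles.

### 3.2. Flows and the Forward Policy

Cutting a trajectory at a visit to $s$ leaves a path into $s$ and a path out of $s$. The paths into $s$ have total weight one, so the flow is the total weight of the paths out of $s$.

**Proposition 3.3.** For every edge $s\to s'$, we have $\mathcal F(s)=h(s)$ and $\mathcal F(s\to s')=e^{r(s,s')}h(s')$. Exactly one forward policy corresponds to $P_B$, namely

$$
P_F(s'\mid s)=\frac{e^{r(s,s')}h(s')}{h(s)}.
\tag{4}
$$

For every path $p$ starting at $s$, it satisfies

$$
P_F(p)=\frac{w(p)\,h(\operatorname{end}(p))}{h(s)}.
\tag{5}
$$

The proof is in Appendix A.2.

### 3.3. Optimal Policy and Values

Comparing a policy $\pi$ directly with $P_F$ at horizon $k$ leaves a boundary term, the mean of $\log h(\operatorname{end}(p))$ under $\pi$. If $\pi$ fails to terminate, this term need not vanish. We therefore compare $\pi$ with the weights $w/h(s)$. Their total mass on $\Omega_k(s)$ tends to one by (3), and this error does not depend on $\pi$.

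**Theorem 3.4** (Theorem 3.13 of Morozov et al., 2025). The policy $P_F$ is the unique optimal policy of $\mathcal M_{\mathcal G}$. For every $s\ne s_f$ and every edge $s\to s'$,

$$
V^\star(s)=V^{P_F}(s)=\log\mathcal F(s),\qquad Q^\star(s,s')=\log\mathcal F(s\to s').
$$

The proof, in Appendix A.3, shows that every policy satisfies

$$
V^\pi(s)\le\log h(s)-\sum_{p:\,s\leadsto s_f}\Big(\sqrt{\pi(p)}-\sqrt{P_F(p)}\Big)^2.
\tag{6}
$$

### 3.4. Other Definitions of the Value

One may prefer to define $V^\star$ by the soft Bellman equations, or to admit only terminating policies. The following supplement shows that the theorem holds under both conventions. It is not used in the proof of Theorem 3.4.

**Proposition 3.5.**

- (a) The function $\log h$ is the only $V:\mathcal S\to\mathbb R$ with $V(s_f)=0$ and $V(s)=\log\sum_{s':\,s\to s'}e^{r(s,s')+V(s')}$ for all $s\ne s_f$.
- (b) If $\pi$ terminates almost surely from $s$, as $P_F$ does, then $\mathbb EN<\infty$. Otherwise $V^\pi(s)=-\infty$.

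The proof is in Appendix A.4.

## 4. Conclusion

The equivalence between non-acyclic GFlowNets and entropy-regularized RL follows from summability of the path weights and one scalar inequality. The same path sum is both the state flow and the exponentiated optimal value. Finiteness of the graph enters when we sum $W(u,v)$ over all pairs of states, so an extension to infinite graphs would need another way to control unfinished paths.

## A. Proofs

### A.1. Proof of Lemma 3.2

**(a)** Start at $s\ne s_f$ and walk backward according to $P_B$, stopping at $s_0$. For a path $p$ ending at $s$, the walk begins by retracing $p$ with probability $w(p)$. Hence $W(s_0,s)$ is the probability that the walk stops. In particular it is at most one, and so

$$
h(s_0)=\sum_{x:\,x\to s_f}W(s_0,x)\,\mathcal R(x)\le\mathcal Z.
\tag{7}
$$

Given $u,v$, fix paths $\alpha:s_0\leadsto u$ and $\beta:v\leadsto s_f$. The map $p\mapsto\alpha p\beta$ sends the paths $u\leadsto v$ injectively into $\mathcal T$. Therefore

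$$
w(\alpha)\,W(u,v)\,w(\beta)\le h(s_0)\le\mathcal Z,
$$

which proves (a) because weights are positive.

Now put $\varepsilon_k=\sum_{|p|=k}w(p)$. Since $\sum_k\varepsilon_k=\sum_{u,v}W(u,v)<\infty$, we have $\varepsilon_k\to0$.

**(b)** The backward walk makes at least $k$ steps with probability at most $\varepsilon_k$, so it stops almost surely. Thus $W(s_0,s)=1$, and equality holds in (7).

**(c)** The paths in $\Omega_k(s)$ that end at $s_f$ have total weight tending to $h(s)$. The others have $k$ edges and contribute at most $\varepsilon_k\max|g|$ in absolute value. ∎

### A.2. Proof of Proposition 3.3

**Flows.** The trajectories with last edge $x\to s_f$ have $\mathcal P$-mass $W(s_0,x)P_B(x\mid s_f)=P_B(x\mid s_f)$. Reward matching thus says that $P_B(x\mid s_f)=\mathcal R(x)/\mathcal Z$, so $\mathcal Z\,\mathcal P(\tau)=w(\tau)$ on $\mathcal T$.

A trajectory with one marked visit to $s$ is the same thing as a pair of paths $s_0\leadsto s$ and $s\leadsto s_f$. A marked edge splits a trajectory in the same way. By (1) and Lemma 3.2(b),

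$$
\mathcal F(s)=W(s_0,s)\,h(s)=h(s),\qquad
\mathcal F(s\to s')=W(s_0,s)\,e^{r(s,s')}h(s')=e^{r(s,s')}h(s').
$$

**Existence.** Grouping paths by their first edge gives $h(s)=\sum_{s'}e^{r(s,s')}h(s')$ for $s\ne s_f$. Hence (4) is a forward policy. Its product along a path telescopes to (5), and in particular $P_F(\tau)=w(\tau)/\mathcal Z=\mathcal P(\tau)$.

**Uniqueness.** Let $\pi$ correspond to $P_B$. Since $\mathcal P$ has total mass one, the walks from $s_0$ under $\pi$ and $P_F$ have the same law. So $\pi(\alpha)=P_F(\alpha)>0$ for every path $\alpha$ from $s_0$. Apply this to a path $s_0\leadsto s$ and to its extension by $s\to s'$, and divide. This gives $\pi(s'\mid s)=P_F(s'\mid s)$. ∎

### A.3. Proof of Theorem 3.4

Given the walk up to a time $t<N$, the conditional mean of $-\log\pi(u_{t+1}\mid u_t)$ is $\mathcal H(\pi(\cdot\mid u_t))$. Hence (2) is the finite sum

$$
V_k^\pi(s)=\sum_{p\in\Omega_k(s)}\pi(p)\log\frac{w(p)}{\pi(p)},
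\qquad\text{where}\quad\sum_{p\in\Omega_k(s)}\pi(p)=1.
$$

Terms with $\pi(p)=0$ are read as zero.

**Upper bound.** For $a,b>0$, the inequality $\log x\le x-1$ at $x=\sqrt{b/a}$ gives

$$
a\log\frac ba\le2\sqrt{ab}-2a=b-a-\big(\sqrt a-\sqrt b\big)^2.
\tag{8}
$$

This also holds for $a=0$. Take $a=\pi(p)$ and $b=w(p)/h(s)$, and sum over $\Omega_k(s)$. For paths ending at $s_f$, (5) gives $b=P_F(p)$. Keeping only their squares, we obtain

$$
V_k^\pi(s)-\log h(s)\le\Bigg(\sum_{p\in\Omega_k(s)}\frac{w(p)}{h(s)}-1\Bigg)-\sum_{\substack{p:\,s\leadsto s_f\\|p|\le k}}\Big(\sqrt{\pi(p)}-\sqrt{P_F(p)}\Big)^2.
$$

The first bracket tends to zero by (3) with $g\equiv1$. Letting $k\to\infty$ proves (6).

**Attainment.** By (5), and by (3) with $g=h\log h$, which vanishes at $s_f$,

$$
V_k^{P_F}(s)=\log h(s)-\frac1{h(s)}\sum_{p\in\Omega_k(s)}w(p)\,g(\operatorname{end}(p))\;\longrightarrow\;\log h(s).
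$$

Thus $V^\star=V^{P_F}=\log h$ on all of $\mathcal S$. By Proposition 3.3, $V^\star(s)=\log\mathcal F(s)$ for $s\ne s_f$, and

$$
Q^\star(s,s')=r(s,s')+\log h(s')=\log\mathcal F(s\to s').
$$

**Uniqueness.** If $\pi$ is optimal, every square in (6) vanishes at $s=s_0$. Then $\pi$ corresponds to $P_B$, so $\pi=P_F$ by Proposition 3.3. ∎

### A.4. Proof of Proposition 3.5

**(a)** For $g=e^V$, the equations read $g(s_f)=1$ and $g(s)=\sum_{s'}e^{r(s,s')}g(s')$. Appendix A.2 shows that $h$ solves them. For any solution, substituting $k$ times gives $g(s)=\sum_{p\in\Omega_k(s)}w(p)\,g(\operatorname{end}(p))$. So $g=h$ by (3).

**(b)** By (5), the paths $s\leadsto s_f$ have total $P_F$-probability one, so $P_F$ terminates almost surely.

Suppose that $\pi$ terminates almost surely from $s$. Every state $v$ visited with positive probability then has a path $\beta:v\leadsto s_f$ with $\pi(\beta)>0$. Concatenation gives $\sum_{p:\,s\leadsto v}\pi(p)\le1/\pi(\beta)$. The left side is the expected number of visits to $v$, and summing over $v$ shows that $\mathbb EN<\infty$.

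Suppose instead that $\delta=\mathbb P(N=\infty)>0$. For $c>1$, let $g(s_f)=1$ and $g=c$ elsewhere. Since $\mathbb P(N>k)\ge\delta$, Jensen's inequality gives

$$
V_k^\pi(s)+\delta\log c\le\sum_{p\in\Omega_k(s)}\pi(p)\log\frac{w(p)\,g(\operatorname{end}(p))}{\pi(p)}
\le\log\sum_{p\in\Omega_k(s)}w(p)\,g(\operatorname{end}(p)).
$$

By (3), $V^\pi(s)\le\log h(s)-\delta\log c$. Letting $c\to\infty$ gives $V^\pi(s)=-\infty$. ∎
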